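\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\WSS}{\mathrm{WSS}}
\newcommand{\TCI}{\mathrm{TCI}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\result}[1]{\medskip\noindent\textit{#1}.\ }

\begin{document}

\title{\bf How Clustered Can a Linear Image of Independent Unimodal Features Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Helgeson and Bair test the significance of clusters against a reference distribution formed by multiplying independent unimodal features by a Cholesky root. This multiplication can destroy the unimodality of the marginals, so we ask whether it can also create clusters. We prove that every division of a sum of independent unimodal variables with finite variance into $k$ groups leaves at least $1/(2k-1)^2$ of the variance within the groups. The constant is sharp, and it does not depend on the number of summands. Consequently, for every nonzero matrix $A$, the infimum of the population two-means cluster index of $AZ$ over independent standardized unimodal features $Z$ is $1-\frac89\lambda_1/\sum_j\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $AA^T$. Over all such linear images with a fixed covariance, the least $k$-means error is asymptotic to $(\sum_j\lambda_j^{1/3})^3/(4k^2)$ as $k\to\infty$. We also obtain a test of this null class that holds its level in finite samples, in any dimension, without moment assumptions.
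\end{abstract}

\noindent{\it Keywords:} Cluster Index; Independent Components; K-Means; Quantization; Symmetric Chains; Unimodality

\section{Introduction}

A clustering algorithm returns groups whether or not the population contains any. The usual safeguard is to compare the cluster index, the share of the total sum of squares that remains within the groups, with its value under a reference distribution regarded as a single cluster. Such a comparison is only meaningful if the reference is not itself strongly clustered.

The unimodal non-parametric cluster index (UNPCI) test of \citet{HB} builds its reference in two stages. Each standardized feature is first smoothed until its kernel density estimate has one mode. Independent draws from these estimates are then multiplied by a Cholesky root of the estimated covariance. Theorem 1 of that paper asserts that the smoothed features are strongly unimodal, which would make every marginal of the reference unimodal. The assertion fails in general, as Proposition 1 below shows. In fact a sum of two independent unimodal variables can have any number of modes \citep{Sato}. Their Theorem 2 shows that the joint density has a unique highest point, but so does an unequal mixture of two distant Gaussians.

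This leaves a basic question about the construction. Can the linear mixing step produce clusters, and how small can it make the cluster index? We show that it cannot improve on the worst single unimodal feature. Whatever the mixing matrix, a split into $k$ groups leaves at least $1/(2k-1)^2$ of the variance in every direction unexplained, provided the variances are finite. For two groups this gives the exact infimum of the index for every mixing matrix: it is the Gaussian formula with $2/\pi$ replaced by $8/9$. For a fixed covariance we also find the exact asymptotics of the infimum as $k\to\infty$. The main tool is a decomposition of the joint law of two independent observations into monotone paths.

Section 2 defines the reference class and a test for it, states the results, and compares them with earlier work. Section 3 gives examples that can be computed by hand, and Section 4 discusses what remains open. The proofs are in the Appendix.

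\section{Methods}

\subsection{The Reference Class and Its Cluster Index}

A real random variable is \emph{unimodal} with mode $m$ if its law consists of a possible atom at $m$ and a density that is nondecreasing to the left of $m$ and nonincreasing to the right. By Khinchin's theorem, this holds exactly when it is distributed as $m+UV$, with $U$ uniform on $(0,1)$ and independent of $V$. Affine images and weak limits of unimodal laws are unimodal. These facts are in \citet[Chapter 1]{DJ}.

The \emph{reference class} $\cR$ consists of the laws of all vectors
\[
X=b+AZ\in\R^p,
\]
where $b$ is a fixed vector, $A$ is a fixed $p\times d$ matrix with $d$ arbitrary, and $Z_1,\dots,Z_d$ are independent and unimodal. The class contains all Gaussian laws. It also contains every UNPCI reference. In that case $A$ is a Cholesky root, and $Z_j$ follows the standardized Gaussian kernel estimate of feature $j$ at the critical bandwidth of \citet{Silverman}, the smallest bandwidth that gives one mode.

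When $X$ has a finite nonzero covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, put
\[
\WSS_k(X)=\inf_{|C|\le k}\E\dist(X,C)^2,\qquad \TCI_k(X)=\frac{\WSS_k(X)}{\tr\Sigma}.
\]
The infimum is over sets of at most $k$ centers in $\R^p$, and $\TCI_2$ is the theoretical cluster index studied by Helgeson and Bair. We write $M_k(\Sigma)$ for the infimum of $\WSS_k(X)$ over the members of $\cR$ with covariance $\Sigma$.

All our extremal examples are built from the unimodal variable $Y_\varepsilon$, which equals $0$ with probability $1-\varepsilon$ and is otherwise uniform on $(0,1)$. Its variance is $v(\varepsilon)=\varepsilon/3-\varepsilon^2/4$.

\subsection{A Paired Test for the Reference Class}\label{sec:test}

A \emph{$k$-level rule} is a nondecreasing function $Q:\R\to\R$ with at most $k$ values. The main example sends each point to the nearest of $k$ centers, with ties resolved to the left. For two observations $S$ and $S'$, define the raw and residual differences
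\begin{equation}\label{eq:DR}
D=S-S',\qquad R=\{S-Q(S)\}-\{S'-Q(S')\}.
\end{equation}
Tight clusters produce many pairs for which $R$ is small while $D$ is large. Given an i.i.d.\ sample in $\R^p$, this suggests the following test of the hypothesis that its law belongs to $\cR$.

\begin{enumerate}
\item Divide the sample, without looking at it, into a training set and $m$ disjoint test pairs.
\item From the training set choose a direction $u\in\R^p$, a $k$-level rule $Q$ and a width $w\ge0$. Any clustering or feature screening method may be used.
\item Compute $D$ and $R$ from the projections $S=u^TX$ and $S'=u^TX'$ of each test pair.
\item Let $N_+$ count the pairs with $|R|\le w$ and $|D|>(2k-1)w$. Let $N_-$ count those with $|R|>w$ and $|D|\le(2k-1)w$.
\item Report as the p-value the probability that a Binomial$(N_++N_-,1/2)$ variable is at least $N_+$.
\end{enumerate}

\subsection{Theoretical Properties}

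We first record that smoothing at the critical bandwidth does not protect the marginals of the reference.

\result{Proposition 1}
(a) Consider univariate data sets in a fixed bounded interval whose empirical distributions converge weakly to a nondegenerate unimodal law. Their critical bandwidths tend to zero, and their critical-bandwidth estimates converge to that law in the quadratic Wasserstein distance.

(b) There are bivariate data sets whose UNPCI reference, formed with the sample covariance, has a marginal that is not unimodal.
\medskip

A bound on the cluster index therefore cannot rest on the unimodality of projections. The following inequality takes its place, and it is our main result.

\result{Theorem 1}
Let $S$ be a sum of finitely many independent unimodal variables, let $S'$ be an independent copy, and let $Q$ be a $k$-level rule. With $D$ and $R$ as in (\ref{eq:DR}),
\begin{equation}\label{eq:main}
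\PP(|R|\le w)\le \PP\{|D|\le(2k-1)w\}\qquad\text{for all }w\ge0.
\end{equation}
If $S$ has finite variance, then $\WSS_k(S)\ge \Var(S)/(2k-1)^2$.
\medskip

Every projection of a member of $\cR$ is such a sum. This leads to multivariate bounds, and to an exact answer for two clusters.

\result{Theorem 2}
Let $X$ have a law in $\cR$ with finite covariance $\Sigma\ne0$.

(a) For every partition of $\R^p$ into at most $k$ measurable cells, the within-cell covariance matrix $W$ satisfies $W\succeq\Sigma/(2k-1)^2$.

(b) For every $k\ge1$,
\[
\TCI_k(X)\ge\max\left\{\frac1{(2k-1)^2},\ 1-\frac89\,\frac{(k-1)\lambda_1}{\tr\Sigma}\right\}.
\]

(c) Fix any matrix $A$ with $AA^T=\Sigma$, and let $Z$ range over vectors with independent unimodal coordinates of mean zero and variance one. Then
\begin{equation}\label{eq:two}
\inf_Z\TCI_2(AZ)=1-\frac89\,\frac{\lambda_1}{\lambda_1+\dots+\lambda_p}.
\end{equation}
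If $p=1$, then $\inf_Z\TCI_k(AZ)=(2k-1)^{-2}$ for every $k$. Both infima are unchanged if each $Z_j$ must follow a standardized critical-bandwidth estimate.

(d) If $k\le p+1$, then $M_k(I_p)=p-\frac89(k-1)$.
\medskip

The UNPCI reference can change when the features are reordered or another square root of $\Sigma$ is used. By (\ref{eq:two}), its worst case over the feature distributions does not.

Only $\lambda_1$ and $\tr\Sigma$ enter (\ref{eq:two}). With many clusters the whole spectrum matters.

\result{Theorem 3}
For every fixed $p$ and every $p\times p$ covariance matrix $\Sigma\neq0$,
\[
\lim_{k\to\infty}k^2M_k(\Sigma)=\frac14\Big(\sum_{j=1}^p\lambda_j^{1/3}\Big)^3 .
\]

Theorem 3 holds the dimension fixed, while the second bound in Theorem 2(b) becomes empty once $k$ is well above the effective rank $r=\tr\Sigma/\lambda_1$. The next result covers all $k$ and $p$ at the price of a constant, which we have not tried to optimize.

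\result{Theorem 4}
Every $X$ with a law in $\cR$ and finite nonzero covariance satisfies
\[
\TCI_k(X)\ge\frac1{3100}\min\{1,r/k\}^2 .
\]
For $\Sigma=I_p$ this is the correct order uniformly in $k$ and $p$, since $M_k(I_p)/p\le\min\{1,p/k\}^2$.
\medskip

Finally, (\ref{eq:main}) needs no moments and so calibrates the test of Section \ref{sec:test} directly. Write
\[
\Delta(u,Q,w)=\PP(|R|\le w)-\PP\{|D|\le(2k-1)w\}.
\]

\result{Theorem 5}
Let $0<\alpha<1$, and reject when the p-value of the paired test is at most $\alpha$.

(a) For i.i.d.\ data from any law in $\cR$, the rejection probability is at most $\alpha$. This holds for every sample size, dimension and training procedure.

(b) For i.i.d.\ data from any law, suppose the training step returns a triple with $\Delta>0$ and $m\Delta^2\ge8\log(1/\alpha)$. Then the conditional power is at least $1-\exp(-m\Delta^2/8)$.

(c) Fix $p$, take $k=2$, and let the training step maximize the empirical version of $\Delta$ over disjoint training pairs. As the numbers of training and test pairs tend to infinity, the test is consistent against every law with finite nonzero covariance whose index $\TCI_2$ is below the right side of (\ref{eq:two}).

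\subsection{Existing Bounds and Methods}

The SigClust test \citep{Liu} uses a Gaussian reference, for which $\TCI_2=1-(2/\pi)\lambda_1/\tr\Sigma$ \citep{Huang}. \citet{HB} compare their reference with this value for Gaussian data and Gaussian mixtures. Our comments on that paper concern the 2016 preprint. In their work on the gap statistic, \citet{TWH} prove that the uniform law minimizes $\TCI_k$ among log-concave laws on the line, with value $1/k^2$. Log-concavity is preserved by linear mixing, so the difficulty treated here does not arise for that class.

For a single unimodal variable and $k=2$, the constant $8/9$ follows from known sharp bounds on tail means \citep{Li,BKV}, and we do not claim that case as new. Those bounds require the variable being split to be unimodal. The closest work on sums that we know is that of \citet{Drach}. They bound the $k$-level error of a normalized linear combination of i.i.d.\ variables from below by the entropy power of one summand divided by $k^2$, and they give further bounds through concentration functions. Their constants depend on the law of the summands, and the entropy power of a standardized unimodal law can be arbitrarily small. Theorem 1 is uniform over unimodal summands, allows their laws to differ, and has the best constant.

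For a fixed density with a moment of order above two, Zador's theorem gives a $k$-means error of order $k^{-2/p}$ \citep{GL}. The different exponent in Theorem 3 arises because the nearly extremal laws vary with $k$ and concentrate near finitely many segments.

Our proofs borrow three ideas. The first is symmetrization. The difference of two i.i.d.\ unimodal variables is unimodal \citep{HL}, and Wintner's theorem says that sums of independent symmetric unimodal variables are unimodal \citep[Chapter 1]{DJ}. Hence $D$ is unimodal even when $S$ is not. This fact is enough for Theorem 1 when $k=2$, but Section 3 shows that it is not enough in general. The second idea is the symmetric chain decomposition of \citet{BTK}, which we use in a continuous form, much as chains are used in the Littlewood--Offord problem \citep{Kleitman}. The third, used for Theorem 4, is to bound the gain from each center separately. This is the standard dual bound for $k$-median problems, and \citet{GouLong} give a recent application to Gaussian quantization.

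\section{Examples}

\textit{A moderately skewed feature.}
Splitting $Y_\varepsilon$ at $1/3$ explains the fraction $2(4-3\varepsilon)/\{3(3-2\varepsilon)\}$ of its variance. This tends to $8/9$ as $\varepsilon\to0$, and it already equals $5/6$ at $\varepsilon=1/2$. The best split of a uniform variable explains $3/4$, and that of a Gaussian explains $2/\pi$. Thus the log-concave bound can fail by a wide margin for a unimodal feature whose smaller group holds a third of the population.

\medskip\noindent\textit{Two Gaussian clusters.}
Let $X$ be an equal mixture of $N(\mu,\sigma^2I_p)$ and $N(-\mu,\sigma^2I_p)$, so that $\lambda_1=\sigma^2+\|\mu\|^2$. Splitting by the sign of $T=\mu^TX/\|\mu\|$ explains $(\E|T|)^2\ge\|\mu\|^2$ of the total sum of squares. If $\|\mu\|^2>8\sigma^2$, the index is therefore lower than that of every member of $\cR$ with the same covariance, whatever the dimension.

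\medskip\noindent\textit{Four clusters with a unimodal difference.}
Let $S$ be uniform on $\{0,1,4,6\}$, plus independent uniform noise on $(-1/2,1/2)$. Each of $1,\dots,6$ occurs exactly once as a difference of the four points. The density of $S-S'$ therefore interpolates linearly between $1/4$ at $0$, $1/16$ at $\pm1,\dots,\pm6$, and $0$ at $\pm7$, and it is unimodal. However, $\Var(S)=277/48$ and $\WSS_4(S)\le1/12$, so $\TCI_4(S)\le4/277<1/49$. Theorem 1 thus excludes laws that unimodality of $S-S'$ would allow.

\section{Discussion}

Linear mixing of independent unimodal features can create modes, but it cannot make any projection more clustered than the worst single unimodal variable. In particular, the population two-means index of a UNPCI reference is always at least the value in (\ref{eq:two}), whatever data were used to build it. This gives the construction a guarantee that does not depend on strong unimodality.

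The bounds concern populations. One outlier can make a sample index arbitrarily small, so (\ref{eq:two}) should not be used as a finite-sample critical value, and we make no claim about the level of the UNPCI test itself. The paired test does hold its level, but its null hypothesis is $\cR$, which does not contain every multivariate density with one mode. It may also be conservative, and we have not studied it by simulation.

Two questions remain open. The first is the exact value of $M_k(\Sigma)$ for finite $k\ge3$ and general $\Sigma$. The second is the best constant when the group sizes are prescribed. Our extremal sequences have one dominant group, and a better bound for balanced splits could lead to a more powerful test.

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\subsection*{A1. Proof of Proposition 1}

(a) Translate so that the limit law is that of $UV$. Its support is bounded, so $V$ is bounded. Fix $h>0$, let $\phi_h$ be the $N(0,h^2)$ density, and let $g$ be the convolution of the limit law with $\phi_h$. Then $g'(x)=\E[\{\phi_h(x)-\phi_h(x-V)\}/V]$, where the quotient means $\phi_h'(x)$ when $V=0$. Hence
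\[
\Big(\frac{g'}{\phi_h}\Big)'(x)=-\frac1{h^2}\,\E\exp\Big(\frac{xV}{h^2}-\frac{V^2}{2h^2}\Big)<0 .
\]
So $g$ has exactly one critical point, and $g''<0$ there.

The kernel estimates with bandwidth $h$ converge to $g$ uniformly, together with their first two derivatives. All their critical points lie in the interval containing the data. They therefore eventually have exactly one critical point, and the critical bandwidth is eventually at most $h$. Since $h$ was arbitrary, it tends to zero. The empirical laws converge in the quadratic Wasserstein distance, and smoothing at bandwidth $h$ moves a law by at most $h$ in that distance. This proves (a).

(b) Let $Y$ and $Y'$ be independent copies of $Y_{1/2}$. Take data sets in $[0,1]^2$ whose empirical laws converge to the equal mixture of the laws of $(Y,Y)$ and $(Y,Y')$. The limiting correlation is $1/2$. By (a), the second marginal of the reference converges to a nondegenerate affine image of $aY+bY'$, where $a=1/2$ and $b=\sqrt3/2$. This variable has an atom at $0$, and its density on $(0,a)$ is
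\[
\frac1{4a}+\frac1{4b}+\frac{x}{4ab},
\]
which is strictly increasing. It is therefore not unimodal. Weak limits preserve unimodality, so only finitely many of these marginals are unimodal. \hfill$\square$

\subsection*{A2. Proof of Theorem 1}

A \emph{chain} is a pair of functions $(x(t),y(t))$ on an interval $[-L,L]$, $L\ge0$, such that
\[
x\text{ is nondecreasing},\qquad y\text{ is nonincreasing},\qquad x(t)-y(t)=t.
\]
Its \emph{chain law} is the law of $(x(T),y(T))$, where $T$ is uniform on $[-L,L]$, with $T=0$ if $L=0$. We show that the law of $(S,S')$ is a mixture of chain laws, and then prove (\ref{eq:main}) on each chain. The chains constructed below are piecewise linear and depend measurably on finitely many parameters.

\textit{Step 1: one summand.}
Let $Z$ be unimodal with mode $m$, and let $Z'$ be an independent copy. By slicing the density horizontally, we can write the law of $Z$ as a mixture of uniform laws on a nested family of bounded intervals. An atom at $m$ corresponds to the interval $\{m\}$. Draw one interval for $Z$ and one for $Z'$, and condition on the unordered pair, which we write as $J\subseteq J'$. Then $(Z,Z')$ is distributed as $(a,a')$ or $(a',a)$ with equal probabilities, where $a$ and $a'$ are independent and uniform on $J$ and $J'$.

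Condition further on $a$ and on the side of $a$ on which $a'$ falls. Since $a\in J'$, the variable $a'$ is now uniform on $[a,a+L]$ or on $[a-L,a]$ for some $L\ge0$. Put $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. In the two cases, the conditional law of $(Z,Z')$ is the chain law of
\[
(a+t^+,\ a+t^-)\qquad\text{or}\qquad(a-t^-,\ a-t^+),\qquad |t|\le L.
\]

\textit{Step 2: sums.}
We claim that the convolution of two chain laws is a mixture of chain laws. Let the chains be $(x_i,y_i)$ on $[-L_i,L_i]$, with $L_1\ge L_2$. If $L_2=0$, convolution adds the same constant to $x_1$ and $y_1$, and the claim is clear. Otherwise let $(t_1,t_2)$ be uniform on $[-L_1,L_1]\times[-L_2,L_2]$ and set
\[
s=\min(t_2+L_2,\ L_1-t_1),\qquad t=t_1+t_2 .
\]
For $0\le s\le2L_2$, the level set of $s$ is a path that runs horizontally from $(-L_1,s-L_2)$ to $(L_1-s,s-L_2)$ and then vertically to $(L_1-s,L_2)$. Along this path $t$ increases from $-(L_1+L_2-s)$ to $L_1+L_2-s$, and both $t_1$ and $t_2$ are nondecreasing functions of $t$.

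Thus $(t_1,t_2)\mapsto(s,t)$ is a piecewise linear bijection from the rectangle onto
\[
\{0\le s\le2L_2,\ |t|\le L_1+L_2-s\}.
\]
Its Jacobian has absolute value one on both pieces. Given $s$, the variable $t$ is therefore uniform on a symmetric interval. As a function of $t$, the pair
\[
\big(x_1(t_1)+x_2(t_2),\ y_1(t_1)+y_2(t_2)\big)
\]
has a nondecreasing first coordinate, a nonincreasing second coordinate, and difference $t$. It is a chain, which proves the claim. By Step 1 and induction on the number of summands, the law of $(S,S')$ is a mixture of chain laws.

\textit{Step 3: counting along a chain.}
As $t$ increases, $Q(x(t))$ moves up at most $k-1$ times and $Q(y(t))$ moves down at most $k-1$ times. Hence $q(t)=Q(x(t))-Q(y(t))$ takes at most $2k-1$ values. Under the chain law, $D=T$ and $R=T-q(T)$. The set $\{t:|t-q(t)|\le w\}$ is covered by $2k-1$ intervals of length $2w$. For $L>0$ this gives
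\[
\PP(|R|\le w)\le\min\{1,(2k-1)w/L\}=\PP\{|D|\le(2k-1)w\}.
\]
For $L=0$ both probabilities equal one. Averaging over chains proves (\ref{eq:main}).

By (\ref{eq:main}), $(2k-1)|R|$ stochastically dominates $|D|$. If $S$ has finite variance, it follows that
\[
2\,\E\{S-Q(S)\}^2\ge 2\Var\{S-Q(S)\}=\E R^2\ge\frac{\E D^2}{(2k-1)^2}=\frac{2\Var(S)}{(2k-1)^2}.
\]
Taking $Q$ to be the nearest-center rule of an arbitrary set of $k$ centers completes the proof. \hfill$\square$

\subsection*{A3. Proof of Theorem 2}

Assume $\E X=0$. For a partition with cell label $G$, let $B=\Cov\{\E(X\mid G)\}$, so that $W=\Sigma-B$.

(a) For every $u$, the variable $\E(u^TX\mid G)$ takes at most $k$ values. By Theorem 1,
\[
u^TWu=\E\{u^TX-\E(u^TX\mid G)\}^2\ge\WSS_k(u^TX)\ge u^T\Sigma u/(2k-1)^2 .
\]

(b) The error of any set of centers is at least $\tr W$ for its nearest-center partition. Taking traces in (a) gives the first bound. For the second, let cell $l$ have probability $\pi_l\in(0,1)$ and mean $\mu_l$. The partition into this cell and its complement has between-cell covariance $\pi_l\mu_l\mu_l^T/(1-\pi_l)$. By (a) with $k=2$, this matrix is at most $\frac89\Sigma$, so $\pi_l\|\mu_l\|^2\le\frac89(1-\pi_l)\lambda_1$. Cells of probability zero or one contribute nothing to $B$. Summing over the cells gives
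\[
\tr B=\sum_l\pi_l\|\mu_l\|^2\le\tfrac89(k-1)\lambda_1 .
\]

(c) The lower bounds follow from (b). For the upper bounds we use the grids
\[
G_i=\Big\{0,\frac{2}{2i+1},\dots,\frac{2i}{2i+1}\Big\},\qquad\text{for which}\qquad \E\dist(U,G_i)^2=\frac1{3(2i+1)^2}.
\]
Let $u$ be a unit eigenvector for $\lambda_1$ and put $a=A^Tu$, so that $\|a\|^2=\lambda_1$. For small $\delta>0$ and each $j$ with $a_j\ne0$, choose $\varepsilon_j=3\delta a_j^2+O(\delta^2)$ such that $v(\varepsilon_j)=\delta a_j^2$. Let $Z_j$ be the standardized version of $\operatorname{sign}(a_j)Y_{\varepsilon_j}$. Let the remaining $Z_j$ be standardized uniform variables. Up to an additive constant,
\[
u^TAZ=\delta^{-1/2}\sum_{j:\,a_j\neq0}Y_{\varepsilon_j},
\]
with independent summands.

Approximate the sum by its nearest point in $G_{k-1}$. There is no error if all summands vanish. If exactly one is nonzero, the sum is uniform on $(0,1)$. Two or more are nonzero with probability $O(\delta^2)$, and the error is then at most $d$. Therefore
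\[
\WSS_k(u^TAZ)\le\frac1\delta\Big\{\frac{\sum_j\varepsilon_j}{3(2k-1)^2}+O(\delta^2)\Big\}=\frac{\lambda_1}{(2k-1)^2}+O(\delta).
\]
Placing these centers on the line $\R u$ gives
\[
\WSS_k(AZ)\le\tr\Sigma-\lambda_1+\frac{\lambda_1}{(2k-1)^2}+O(\delta).
\]
Letting $\delta\to0$ proves both formulas. The $Z_j$ used here are bounded, and $\WSS_k^{1/2}$ is 1-Lipschitz in the quadratic Wasserstein distance. The assertion about critical-bandwidth estimates now follows from Proposition 1(a).

(d) We prove a more general upper bound, which is needed again below. For all nonnegative integers $k_j$ with $k_1+\dots+k_p\le k-1$,
\begin{equation}\label{eq:alloc}
M_k(\Sigma)\le\sum_{j=1}^p\frac{\lambda_j}{(2k_j+1)^2}.
\end{equation}
Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$ and put $e_j=\{\lambda_j/v(\varepsilon)\}^{1/2}u_j$. Take $X=\sum_jY^{(j)}e_j$, where the $Y^{(j)}$ are independent copies of $Y_\varepsilon$. Then $X$ has covariance $\Sigma$. The set $\bigcup_jG_{k_j}e_j$ has at most $k$ points, because the grids share the origin.

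The event that only $Y^{(j)}$ is nonzero contributes at most $\varepsilon\lambda_j/\{3v(\varepsilon)(2k_j+1)^2\}$ to the mean squared error. The event that two or more are nonzero has probability $O(\varepsilon^2)$, and the squared error on it is $O(1/\varepsilon)$. Letting $\varepsilon\to0$ proves (\ref{eq:alloc}). For (d), take $k_1=\dots=k_{k-1}=1$ and the other $k_j$ zero, and compare with (b). \hfill$\square$

\subsection*{A4. Proof of Theorem 3}

The upper bound follows from (\ref{eq:alloc}) with $k_j=\lfloor(k-1)\lambda_j^{1/3}/\sum_i\lambda_i^{1/3}\rfloor$.

For the lower bound we condition on the Khinchin variables. Let $X=b+AZ$ have mean zero and covariance $\Sigma$. Discard any zero columns of $A$ and call the remaining columns $a_j$. By independence, each remaining $Z_j$ has finite variance. Write $Z_j=m_j+U_jV_j$, with all $U_j$ and $V_j$ independent, and put $V=(V_j)$. Then
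\[
X=\beta+\xi,\qquad\beta=\E(X\mid V),\qquad\xi=\sum_ja_jV_j(U_j-\tfrac12).
\]
Let $\Gamma=\Cov(X\mid V)=\sum_ja_ja_j^TV_j^2/12$. Since $\Var(Z_j)\le\E V_j^2/3$,
\begin{equation}\label{eq:quarter}
\Sigma/4\preceq\E\Gamma\preceq\Sigma .
\end{equation}
Given $V$, the vector $\xi$ is a linear image of the uniform law on a centered cube. Its projections are thus symmetric and log-concave. Each one-dimensional projection $\eta$ is a sum of independent centered uniform variables, so $\E(\eta^4\mid V)\le3\{\E(\eta^2\mid V)\}^2$. We also use the fact that log-concave densities on $\R$ or $\R^2$ with identity covariance are bounded by an absolute constant $K$ \citep[Section 5]{LV}.

Now choose, for each $k$, a centered $X$ in $\cR$ with covariance $\Sigma$ and a set $C$ of at most $k$ centers such that $\E\dist(X,C)^2\le M_k(\Sigma)+k^{-3}$. We suppress their dependence on $k$. By the upper bound, $k^2\E\dist(X,C)^2\le H$ for a constant $H$ depending only on $\Sigma$.

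For each value of $V$, let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Gamma$. Let $\theta$ be a measurably chosen unit eigenvector for $\sigma_1^2$, and put $\tau^2=\tr\Gamma$. When $\tau>0$, define $\nu$ by
\[
\E\{\dist(X,C)^2\mid V\}=\tau^2/\nu^2 .
\]
Fix $\delta\in(0,1)$. Call a value of $V$ \emph{efficient} if $\tau>0$ and $\nu\ge\delta k$.

\textit{Step 1: a scalar estimate.}
Let $\eta$ have a symmetric unimodal density, variance $\sigma^2$, and fourth moment at most $3\sigma^4$. Let $F\subset\R$ have at most $N$ points, and let $\mathcal E$ be an event of probability at least $1-\alpha$. We claim that
\begin{equation}\label{eq:scalar}
\E\{\dist(\eta,F)^2\,1_{\mathcal E}\}\ge(1-4\sqrt\alpha)\,\sigma^2/N^2 .
\end{equation}
The $w$-neighborhood of $F$ has length at most $2Nw$, so $\PP\{\dist(\eta,F)\le w\}\le\PP(|\eta|\le Nw)$. Hence $N^2$ times the left side of (\ref{eq:scalar}) is at least
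\[
\int_0^\infty\{\PP(\eta^2>x)-\alpha\}^+dx\ge\sigma^2-\int_0^\infty\min(\alpha,3\sigma^4/x^2)\,dx=(1-2\sqrt{3\alpha})\,\sigma^2,
\]
which proves the claim. Applying it given $V$, with $\eta=\theta^T\xi$ and $\alpha=0$, shows that $\nu\le k\sqrt p$.

\textit{Step 2: efficient conditional laws are nearly one-dimensional.}
Suppose $\sigma_2>0$ and project onto the two leading eigenvectors of $\Gamma$. The projected conditional density is at most $K/(\sigma_1\sigma_2)$, so
\[
\PP\{\dist(X,C)\le w\mid V\}\le\pi Kkw^2/(\sigma_1\sigma_2).
\]
Choosing $w$ to make the right side $1/2$ gives $\tau^2/\nu^2\ge\sigma_1\sigma_2/(4\pi Kk)$. Since $\tau^2\le p\sigma_1^2$, every efficient value satisfies $\sigma_2/\sigma_1\le4\pi Kp/(\delta^2k)$. Therefore
\begin{equation}\label{eq:flat}
\sigma_1^2/\tau^2\to1\quad\text{as }k\to\infty,\text{ uniformly over efficient values.}
\end{equation}
If $\sigma_2=0$ or $p=1$, the ratio already equals one.

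\textit{Step 3: different directions need different centers.}
Fix $J$. For each $k$ in some sequence tending to infinity, take at most $J$ efficient values of $V$, with associated quantities $\beta_i,\theta_i,\tau_i,\nu_i$. Suppose the lines $\R\theta_i$ make pairwise angles of at least $\delta$. We claim that
\begin{equation}\label{eq:budget}
\sum_i\nu_i\le\{1+o(1)\}k .
\end{equation}
Number the values so that $\tau_1\ge\tau_2\ge\cdots$. For a small fixed $\rho>0$ define the tubes
\[
T_i=\{x:\ |\theta_i^T(x-\beta_i)|\le\tau_i/\rho,\ \ \dist(x-\beta_i,\R\theta_i)\le\rho\tau_i\}
\]
and the disjoint sets of centers $C_i=(C\cap T_i)\setminus\bigcup_{j>i}T_j$.

Let $X_i$ have the $i$th conditional law, let $\eta_i=\theta_i^T(X_i-\beta_i)$, and let $c_i$ be a center nearest to $X_i$. Since $\nu_i\ge\delta k$, we have $\|X_i-c_i\|/\tau_i\to0$ in probability. By (\ref{eq:flat}), the same holds for $\dist(X_i-\beta_i,\R\theta_i)/\tau_i$. Chebyshev's inequality for $\eta_i$ then gives $\PP(c_i\notin T_i)\le4\rho^2+o(1)$.

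Let $j>i$, and let $z$ be the difference of two points of $T_i\cap T_j$. Since $\tau_j\le\tau_i$, the vector $z$ lies within $2\rho\tau_i$ of both $\R\theta_i$ and $\R\theta_j$. Its projection on $\R\theta_i$ is then within $4\rho\tau_i$ of $\R\theta_j$, so $|\theta_i^Tz|\sin\delta\le4\rho\tau_i$. Thus the projection of $T_i\cap T_j$ on $\theta_i$ lies in an interval of length $4\rho\tau_i/\sin\delta$. The density of $\eta_i/\tau_i$ is at most $K+o(1)$, so $\PP(c_i\in T_i\cap T_j)\le4K\rho/\sin\delta+o(1)$. Altogether,
\[
\PP(c_i\notin C_i)\le\alpha+o(1),\qquad\alpha=4\rho^2+4JK\rho/\sin\delta .
\]
Take $\rho$ small enough that $\alpha<1/16$. Then $C_i$ is nonempty for large $k$. On the event $c_i\in C_i$, the distance from $X_i$ to $C$ is at least the distance from $\eta_i$ to the set $\theta_i^T(C_i-\beta_i)$. By (\ref{eq:scalar}) and (\ref{eq:flat}),
\[
\nu_i^{-2}\ge\{1-4\sqrt\alpha-o(1)\}\,|C_i|^{-2}.
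\]
Since $\sum_i|C_i|\le k$, letting $k\to\infty$ and then $\rho\to0$ proves (\ref{eq:budget}).

\textit{Step 4: averaging over $V$.}
Put all inefficient values of $V$ in class $0$, and form classes $1,2,\dots$ as follows. Among the values not yet assigned, pick one whose $\nu$ is within $1$ of their supremum, which is finite by Step 1. Call its quantities $\nu_i$ and $\theta_i$. Class $i$ consists of the unassigned values whose line $\R\theta$ makes an angle less than $\delta$ with $\R\theta_i$. The chosen lines are $\delta$-separated, so the process stops after a number of steps bounded in terms of $p$ and $\delta$, and (\ref{eq:budget}) applies. Throughout class $i\ge1$ we have $\nu\le\nu_i+1$.

Let $t_i=\E(\tau^2\,1_{\text{class }i})$. By H\"older's inequality and (\ref{eq:budget}),
\begin{equation}\label{eq:holder}
k^2\,\E\dist(X,C)^2\ge\frac{t_0}{\delta^2}+k^2\sum_{i\ge1}\frac{t_i}{(\nu_i+1)^2}\ge\frac{t_0}{\delta^2}+\{1-o(1)\}\Big(\sum_{i\ge1}t_i^{1/3}\Big)^3 .
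\end{equation}
In particular $t_0\le H\delta^2$. On class $i\ge1$, (\ref{eq:flat}) and the angle condition show that $\Gamma-\tau^2\theta_i\theta_i^T$ has operator norm at most $\{\delta+o(1)\}\tau^2$. By (\ref{eq:quarter}),
\[
\Sigma/4\preceq\sum_{i\ge1}t_i\theta_i\theta_i^T+\kappa I_p,\qquad\kappa=H\delta^2+\{\delta+o(1)\}\tr\Sigma .
\]
The matrix $\sum_it_i\theta_i\theta_i^T$ has the same nonzero eigenvalues as the Gram matrix of the vectors $t_i^{1/2}\theta_i$, whose diagonal entries are the $t_i$. By concavity, the cube roots of these eigenvalues sum to at most $\sum_it_i^{1/3}$. Monotonicity of eigenvalues and subadditivity of the cube root now give
\[
\sum_j(\lambda_j/4)^{1/3}\le\sum_{i\ge1}t_i^{1/3}+p\,\kappa^{1/3}.
\]
Insert this in (\ref{eq:holder}), let $k\to\infty$, and then let $\delta\to0$. \hfill$\square$

\subsection*{A5. Proof of Theorem 4}

Center $X$ and write $X=\beta+\xi$ as in A4. By (\ref{eq:quarter}), $\E X^T\xi=\E\|\xi\|^2\ge\tr\Sigma/4$. Fix $\gamma\in(0,1)$ and put $\rho=1-\gamma/2$. Write a given center as $c=s\theta$, with $s\ge0$ and $\|\theta\|=1$, and put $\eta=\theta^T\xi$ and $a=\theta^T\beta$. Completing the square and then projecting on $\theta$ gives
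\begin{equation}\label{eq:dual}
\gamma X^T\xi-\frac{\gamma^2}4\|\xi\|^2-\|X-c\|^2=\gamma c^T\xi-\Big\|X-c-\frac\gamma2\xi\Big\|^2\le f(\eta),
\end{equation}
where $f(\eta)=\gamma s\eta-(a-s+\rho\eta)^2$. The same identity in one dimension shows that $f(\eta)\le\gamma(a+\eta)\eta$.

Given $V$, the number $a$ is fixed and $\eta$ is symmetric and unimodal. Its conditional law is therefore a mixture of uniform laws on intervals $[-L,L]$. If $L=0$, then $f(\eta)\le0$. If $L>0$, let $\eta_0$ maximize $f$ on $[-L,L]$. Since $f$ is a quadratic with leading coefficient $-\rho^2$,
\[
f(\eta)\le f(\eta_0)-\rho^2(\eta-\eta_0)^2\le\gamma L(|a|+L)-\rho^2(\eta-\eta_0)^2,\qquad|\eta|\le L .
\]
Integrating the positive part of the right side over $\R$, we obtain
\[
\frac1{2L}\int_{-L}^Lf(\eta)^+d\eta\le\frac{2\gamma^{3/2}}{3\rho}L^{1/2}(|a|+L)^{3/2}\le\frac{2\gamma^{3/2}}{3\rho}(|a|+L)^2\le\frac{8\gamma^{3/2}}{3\rho}\Big(a^2+\frac{L^2}3\Big).
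\]
The expectation of $a^2+L^2/3$ is $\E(\theta^TX)^2\le\lambda_1$. Hence $\E f(\eta)^+\le8\gamma^{3/2}\lambda_1/(3\rho)$ for every center.

Apply (\ref{eq:dual}) to the center nearest to $X$, and bound the right side by the sum of the positive parts over all $k$ centers. Taking expectations and dividing by $\tr\Sigma$ yields
\[
\TCI_k(X)\ge\frac\gamma4\Big(1-\frac\gamma4\Big)-\frac{8\gamma^{3/2}}{3\rho}\,\frac kr .
\]
Choose $\gamma=x^2/256$, where $x=\min(1,r/k)$. Then $\rho\ge511/512$ and $xk/r\le1$, so
\[
\TCI_k(X)\ge\frac{x^2}{256}\Big(\frac{1023}{4096}-\frac{256}{1533}\Big)\ge\frac{x^2}{3100}.
\]
For the upper bound, use (\ref{eq:alloc}) with every $k_j=\lfloor(k-1)/p\rfloor$, and note that $2k_j+1\ge\lceil k/p\rceil$. \hfill$\square$

\subsection*{A6. Proof of Theorem 5}

Condition on the training set. Each test pair contributes $1$, $-1$ or $0$ to $N_+-N_-$. These contributions are i.i.d.\ with mean $\Delta$.

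(a) Under the null hypothesis $u^TX$ is a sum of independent unimodal variables, so $\Delta\le0$ by Theorem 1. Given $N_++N_-$, the count $N_+$ is therefore binomial with success probability at most $1/2$. The binomial upper-tail p-value is then valid.

(b) By Hoeffding's inequality, $N_+-N_->m\Delta/2$ with probability at least $1-\exp(-m\Delta^2/8)$. On this event the same inequality bounds the p-value by
\[
\exp\Big\{-\frac{(N_+-N_-)^2}{2(N_++N_-)}\Big\}\le\exp(-m\Delta^2/8)\le\alpha .
\]

(c) The proofs of the variance bound in Theorem 1 and of Theorem 2(a) and (b), for $k=2$, use only the fact that every projection satisfies (\ref{eq:main}) for two-level rules. A law whose index is below (\ref{eq:two}) must therefore have $\Delta^*=\sup\Delta(u,Q,w)>0$.

The two events defining $\Delta$ are Boolean combinations of a bounded number of half-spaces in $\R^{2p}$, so they range over a Vapnik--Chervonenkis class. Their empirical probabilities converge uniformly to their true probabilities \citep{VC}. Hence the triple chosen in training has $\Delta\ge\Delta^*/2$ with probability tending to one, and (b) completes the proof. \hfill$\square$

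\end{document}
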